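\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assump}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sc}{\mathbb{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\td}{\tilde{\mathbf{d}}}
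\newcommand{\PP}{\mathbf{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\face}{face}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\spanl}{span}

\title{Stable Facial Reduction in One Step for Any Singularity Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sremac, Woerdeman and Wolkowicz proved that the minimal face of a bounded
spectrahedron can be read from the limit of a single log-determinant path.
The limit is approached at a H\"older rate whose exponent can be exponentially
small in the singularity degree, and errors in the data are amplified in the
same way. We show that no limit is needed. For every nonempty spectrahedron, a
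rough approximation of one point far enough along such a path yields a system
of cubic equations with a regular solution that describes the minimal face. It
also yields a starting point for the Gauss-Newton method. With exact data, the
iterates converge quadratically to the minimal face and to a relative interior
point. If the data have a sufficiently small error $\delta$, the maximum rank
is found exactly, and the face and the point are found with error $O(\delta)$,
whatever the singularity degree. This order is optimal. As an application, we
recover the optimal value of an arbitrary semidefinite program, and an optimal
solution when one exists, with error $O(\delta)$.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Let $\Sc^n$ be the space of real symmetric matrices of order $n$, with positive
semidefinite cone $\Sc^n_+$. A linear map $\A:\Sc^n\to\R^m$ and a vector
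$b\in\R^m$ define the \emph{spectrahedron}
\[
\F:=\{X\in\Sc^n_+:\A(X)=b\}.
\]
If $\F$ contains no positive definite matrix, a semidefinite program (SDP) over
$\F$ may have a duality gap. Facial reduction \cite{BW} restores strict
feasibility by passing to $\face(\F)$, the smallest face of $\Sc^n_+$ that
contains $\F$. The classical algorithm solves a sequence of auxiliary SDPs.
The least possible length of this sequence is the \emph{singularity degree}
$\sd(\F)$, which can be $n-1$ \cite{Sturm,Tuncel}.

Sremac, Woerdeman and Wolkowicz \cite{SWW17} replaced the sequence by one
parametric problem: maximize $\log\det X$ subject to $\A(X)=b+\alpha\A(I)$.
Their main result, \cite[Theorems 3.10 and 3.12]{SWW17}, is that for nonempty
bounded $\F$ the maximizer $X(\alpha)$ converges to a point of $\relint(\F)$ as
$\alpha\searrow0$. The range of that point determines $\face(\F)$. The limit is
the analytic center of $\F$ under an additional hypothesis, but not in general
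\cite[Theorem 3.15 and Example 3.13]{SWW17}.

Two difficulties remain. First, the face appears only in the limit, and the
approach can be very slow. Sturm's error bound \cite{Sturm} places $X(\alpha)$
within $O(\alpha^{2^{-\sd(\F)}})$ of $\F$, and in Example~\ref{ex:chain} below
the distance is at least of order $\alpha^{2^{2-n}}$. Finding a satisfactory
deflation technique for the slowly vanishing eigenvalues is the first open
problem in \cite[Section 7]{SWW17}. Second, the theorem requires exact data. If
the data have error $\delta$, the parametric problem may be infeasible once
$\alpha$ is much smaller than $\delta$, so the path guarantees only an accuracy
of order $\delta^{2^{-\sd(\F)}}$. The classical algorithm has a related
weakness: the backward stability proof of Cheung, Schurr and Wolkowicz
\cite{CSW} covers only singularity degree one.

Subsequent work has described these effects in more detail. In \cite{SWW21},
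the decay rates of the eigenvalues along the path are related to $\sd(\F)$, and
slow decay is shown to occur whenever $\sd(\F)>1$. For the standard central
path, Basu and Mohammad-Nezhad bound the rate of convergence \cite{BM22} and
the power of the parameter that makes the path analytic \cite{BM24}. Such
powers are used in \cite{MST} to reduce the parameter superlinearly, under a
regularity condition and with exact data. Error bounds are refined in
\cite{NLL}, and Pataki \cite{Pataki26} reports that large gaps between forward
and backward error are common in computation. Closest to our aim, Kolmogorov,
Naldi and Zapata \cite{KNZ} turn an approximate maximum rank solution into a
polynomial system with an isolated real solution in $\F$. That solution can be
multiple: for the constraints $X_{11}=1$, $X_{22}=0$, their system reduces to
$X_{12}^2=0$. Isolation therefore gives neither fast refinement nor stability.
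To our knowledge, no earlier facial reduction method solves the following
problem for general singularity degree.

\begin{problem}\label{prob:main}
From data within a small distance $\delta$ of $(\A,b)$, compute $\face(\F)$ and
a point of $\relint(\F)$, each with error $O(\delta)$.
\end{problem}

Our main result, Theorem~\ref{thm:main}, solves Problem~\ref{prob:main} for
every nonempty spectrahedron, bounded or not. We solve the parametric problem
once, for one small value of $\alpha$, and only to within $1$ of its optimal
value. After $t$ further linear least squares steps, the forward and backward
errors are
\[
O\big(\delta+\alpha^{\theta2^t}\big),
\]
where $\theta>0$ depends on the instance. With exact data we thus have
quadratic convergence at a fixed $\alpha$. With inexact data, the exponent
$2^{-\sd(\F)}$ improves to $1$. The same accuracy holds for the analytic center
of any bounded spectrahedron.

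The general strategy is borrowed from numerical linear algebra. Kahan
\cite{Kahan} observed that multiple roots can be well conditioned under
perturbations that preserve their multiplicities. Zeng \cite{Zeng} and Zeng and
Li \cite{ZengLi} compute multiple roots and Jordan forms by first identifying
a discrete structure and then applying the Gauss-Newton method to an
overdetermined system, which for Jordan forms expresses a staircase form. For
SDP, normal forms obtained by row operations and congruences are due to Liu and
Pataki \cite{LiuPataki}; see also \cite{Pataki26}. Our contribution is a finer
staircase form that is \emph{rigid} for every spectrahedron
(Theorem~\ref{thm:rigid}) and whose pattern is visible at a single point of the
path (Proposition~\ref{prop:read}).

Like the theorem of \cite{SWW17}, our results are asymptotic. How small
$\alpha$ and $\delta$ must be depends on the instance, and this dependence
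cannot be removed. We make no claim about the worst case complexity of SDP
feasibility.

Section~\ref{sec:prelim} fixes notation. In Section~\ref{sec:stair} we derive
the staircase form from the path and prove its rigidity. Section~\ref{sec:GN}
contains the algorithm and the main theorem, and Section~\ref{sec:sharp}
discusses sharpness. General SDPs are treated in Section~\ref{sec:sdp}.

\section{Notation and Background}\label{sec:prelim}

We use the inner product $\ip XY=\trace(XY)$ on $\Sc^n$, and $\|\cdot\|$ denotes
the Euclidean or Frobenius norm. Eigenvalues are listed in nonincreasing order.
The symbols $\oplus$, $\dagger$ and $e_i$ denote the direct sum, the
Moore-Penrose inverse and the $i$th unit vector. For positive numbers or
positive semidefinite matrices, $Y\lesssim Z$ means that $Y$ is at most a
constant multiple of $Z$ in the L\"owner order, and $Y\asymp Z$ means
$Y\lesssim Z\lesssim Y$.

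Write $\A(X)_k=\ip{S_k}X$, so that $\A^*(y)=\sum_ky_kS_k$. We collect the data
in $\dd=(S_1,\dots,S_m,b)$, put $\|\dd\|^2=\sum_k\|S_k\|^2+\|b\|^2$, and write
$\F(\dd)$ when the data need to be shown. For invertible $W\in\R^{m\times m}$
and $U\in\R^{n\times n}$, let $W\cdot\dd\cdot U$ be the data with matrices
$\sum_lW_{kl}U^TS_lU$ and right hand side $Wb$. Then
\begin{equation}\label{eq:action}
W'\cdot(W\cdot\dd\cdot U)\cdot U'=(W'W)\cdot\dd\cdot(UU'),\qquad
\F(\dd)=U\,\F(W\cdot\dd\cdot U)\,U^T.
\end{equation}
If $W$ and $U$ are orthogonal, this action is an isometry.

We need one fact from real algebraic geometry and one from linear algebra.

\begin{lemma}[{Puiseux expansion, \cite[Chapter 3]{BPR}}]\label{lem:puiseux}
A semialgebraic function on $(0,1]$ either vanishes for all small $\alpha$, or
equals $a\alpha^g(1+o(1))$ as $\alpha\searrow0$, with $a\neq0$ and $g$ rational.
\end{lemma}

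\begin{lemma}\label{lem:basis}
Let $v:\R^N\setminus\{0\}\to\R$ be such that $\{0\}\cup\{u:v(u)\ge g\}$ is a
subspace for every $g$. Then there is an orthonormal basis $u_1,\dots,u_N$ with
$v(u_1)\le\dots\le v(u_N)$ and
$v(\sum_ix_iu_i)=\min\{v(u_i):x_i\neq0\}$ for all $x\ne0$.
\end{lemma}

\begin{proof}
Distinct values of $v$ give distinct nested subspaces, so there are finitely
many values. Take an orthonormal basis of the smallest of these subspaces,
extend it to each larger one in turn, and list the vectors in reverse order.
\end{proof}

\subsection{Minimal Faces and Singularity Degree}

The following facts can be found in \cite{DW}. Let $\F\neq\emptyset$ and let $r$
be the maximum rank in $\F$. Then $\relint(\F)$ consists of the elements of rank
$r$, and these have a common range. If the columns of $V$ form a basis of that
range, then $\face(\F)=V\Sc^r_+V^T$. If $\F$ is bounded, its \emph{analytic
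center} $\hat X$ is the maximizer of $\log\det(V^TXV)$ over $\F$. We allow
$r=0$, with the usual conventions for empty matrices.

For a subspace $\LL\subseteq\Sc^n$, let $\RR(\LL)$ be the common range of the
maximum rank elements of $\LL\cap\Sc^n_+$. For a subspace $\VV\subseteq\R^n$,
let $\Sc(\VV)$ be the space of symmetric matrices with range in $\VV$, and let
$\pi_\VV$ be the orthogonal projection onto $\Sc(\VV)$. Facial reduction with
exposing vectors of maximum rank is the recursion
\begin{equation}\label{eq:fr}
\VV_0=\R^n,\qquad
\VV_{i+1}=\VV_i\cap\RR\big(\{\pi_{\VV_i}(\A^*(y)):b^Ty=0\}\big)^\perp,
\end{equation}
and $\sd(\F)$ is the least $i$ with $\VV_{i+1}=\VV_i$.

\section{A Staircase Form from the Parametric Path}\label{sec:stair}

In this section and the next, we fix exact data $\dd$ and a number
$\nu\in\{0,1\}$.

\begin{assump}\label{as:main}
The map $\A$ is surjective and $\F=\F(\dd)$ is nonempty. If $\F$ is unbounded,
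then $\nu=1$.
\end{assump}

Unless stated otherwise, all constants, including those hidden in $O(\cdot)$,
$\asymp$ and the words ``for small $\alpha$'', depend only on $\dd$ and $\nu$.
For data $\td=(\tilde\A,\tilde b)$ and $\alpha>0$, consider
\[
\PP(\td,\alpha)\qquad
\max\big\{f(X):=\log\det X-\nu\trace X\ :\
\tilde\A(X)=\tilde b+\alpha\tilde\A(I),\ X\succ0\big\}.
\]
We write $X(\alpha)$ for the solution when $\td=\dd$. For $\nu=0$ this is the
path of \cite{SWW17}. The choice $\nu=1$ is always allowed. It corresponds to
perturbing the dual problem as well, as in \cite{TLMO}. A feasible matrix is
called \emph{nearly optimal} if its objective value is within $1$ of the
maximum.

\subsection{Optimality Conditions and Inexact Data}

We begin with standard properties of analytic centers.

\begin{lemma}[optimality conditions]\label{lem:opt}
Suppose that $\PP(\td,\alpha)$ is feasible, and that $\nu=1$ or
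$\range(\tilde\A^*)$ contains a positive definite matrix. Then there is a unique
maximizer $X$, and it is the only feasible matrix with
$X^{-1}-\nu I\in\range(\tilde\A^*)$. Every feasible $Y$ satisfies
\begin{equation}\label{eq:dom}
\ip{X^{-1}}Y+\nu\trace X=n+\nu\trace Y,\qquad Y\preceq(n+\trace Y)X.
\end{equation}
If $Y$ is nearly optimal, then $X/7\preceq Y\preceq7X$.
\end{lemma}

\begin{proof}
The objective is strictly concave and its superlevel sets in the feasible
region are compact. This gives existence and uniqueness, and the range
condition is stationarity. It implies $\ip{X^{-1}-\nu I}{Y-X}=0$, which is the
identity in \eqref{eq:dom}. Let $s_1,\dots,s_n>0$ be the eigenvalues of
$X^{-1/2}YX^{-1/2}$. The identity shows that $\sum_is_i\le n+\trace Y$, which
gives the inequality in \eqref{eq:dom}. It also shows that
$f(X)-f(Y)=\sum_i(s_i-1-\log s_i)$. Each summand is nonnegative, and exceeds $1$
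if $s_i\notin[1/7,7]$.
\end{proof}

Next we show that data errors of size $c\alpha$ change the path by at most a
constant factor. For $\rho\ge1$, let
\[
\F_\rho(\alpha):=\{Y\succeq0:\ \trace Y\le\rho,\ \|\A(Y)-b\|\le\rho\alpha\}.
\]

\begin{lemma}\label{lem:compare}
There is $c_0>0$ such that the following hold for $0<\alpha\le1$.
\begin{enumerate}
\item If $\|\td-\dd\|\le c_0\alpha$, then $\PP(\td,\alpha)$ has a maximizer, and
every nearly optimal $Y$ satisfies $Y\asymp X(\alpha)$.
\item Every $Y\in\F_\rho(\alpha)$ satisfies $Y\lesssim\rho X(\alpha)$.
\item $\alpha I\lesssim X(\alpha)\lesssim I$, and $X(2\alpha)\lesssim X(\alpha)$
if $\alpha\le1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $X^\circ\in\F$. If $\nu=0$, then $\F$ is bounded, and by
\cite[Lemma 3.2]{SWW17} we may fix $y^\circ$ with $\A^*(y^\circ)\succeq2I$.
Choose $a$ and $c_0$ so that $ac_0(2+\trace X^\circ)\le1/4$ and so that, whenever
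$\|\td-\dd\|\le c_0$, the map $\tilde\A$ is surjective, $\tilde\A^\dagger$ has
operator norm at most $a$, and $\tilde\A^*(y^\circ)\succeq I$ if $\nu=0$.

Let $\|\td-\dd\|\le c_0\alpha$ and $Y\in\F_\rho(\alpha)$. Put
$\epsilon=1/(\rho(1+4a))$ and
\[
Y_1=\epsilon Y+(1-\epsilon)X^\circ,\qquad
\Delta=\tilde\A^\dagger\big(\tilde\A(Y_1)-\tilde b\big),\qquad
Y_2=Y_1+\alpha I-\Delta .
\]
Since $\|Y_1\|\le\trace Y_1\le1+\trace X^\circ$, we have
\[
\|\Delta\|\le a\big(\epsilon\rho\alpha+c_0\alpha(2+\trace X^\circ)\big)\le\alpha/2.
\]
Hence $Y_2\succeq\epsilon Y+\frac\alpha2I$, the matrix $Y_2$ is feasible for
$\PP(\td,\alpha)$, and $\trace Y_2\le1+\trace X^\circ+2n$. We may take
$Y=X^\circ$ here, so Lemma~\ref{lem:opt} applies and there is a maximizer
$\tilde X(\alpha)$. By \eqref{eq:dom},
\begin{equation}\label{eq:dom2}
\rho^{-1}Y+\alpha I\lesssim\tilde X(\alpha)
\qquad\text{for all }\rho\ge1,\ Y\in\F_\rho(\alpha).
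\end{equation}

The trace of $\tilde X(\alpha)$ is bounded. For $\nu=1$ it is at most
$n+\trace Y_2$ by \eqref{eq:dom}, and for $\nu=0$ it is at most
$(y^\circ)^T(\tilde b+\alpha\tilde\A(I))$. It follows that
$\|\A(\tilde X(\alpha))-b\|=O(\alpha)$, so that
$\tilde X(\alpha)\in\F_{\rho_0}(\alpha)$ for a constant $\rho_0$.

All of this applies to $\td=\dd$ as well. Thus $X(\alpha)$ and $\tilde X(\alpha)$
both lie in $\F_{\rho_0}(\alpha)$, and \eqref{eq:dom2} gives
$\tilde X(\alpha)\asymp X(\alpha)$. Item 1 now follows from Lemma~\ref{lem:opt}.
Items 2 and 3 follow from \eqref{eq:dom2}, the trace bound, and
$X(2\alpha)\in\F_{2\rho_0}(\alpha)$.
\end{proof}

\subsection{The Staircase Form}

\begin{definition}[staircase form]\label{def:stair}
A \emph{type} is a pair of nondecreasing vectors $\gamma\in[0,1]^n$ and
$\omega\in[0,2]^m$. Let $\Pi$ be the orthogonal projection on the data space that
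retains the entries
\[
(S_k)_{ij}\ \text{ with }\ \gamma_i+\gamma_j<\omega_k,
\qquad\qquad b_k\ \text{ with }\ \omega_k>0,
\]
and sets all others to zero. The data are in \emph{staircase form} if
$\Pi\dd=0$. The \emph{leading part} $S_k^0$ agrees with $S_k$ where
$\gamma_i+\gamma_j=\omega_k$ and is zero elsewhere.
\end{definition}

Blocks of $n\times n$ and $m\times m$ matrices always refer to the groups of equal
entries of $\gamma$ and $\omega$, respectively. We let $r$ and $p$ be the numbers
of zero entries of $\gamma$ and $\omega$, and put
\[
D(\alpha)=\Diag(\alpha^{\gamma_i/2}),\qquad
\Omega(\alpha)=\Diag(\alpha^{\omega_k/2}),\qquad E=I_r\oplus0.
\]
If $W$ and $U$ are block upper triangular, then
\begin{equation}\label{eq:upper}
\Pi\dd=0\quad\Longrightarrow\quad\Pi(W\cdot\dd\cdot U)=0.
\end{equation}
Indeed, $W_{kl}U_{i'i}(S_l)_{i'j'}U_{j'j}\ne0$ forces
$\omega_k\le\omega_l\le\gamma_{i'}+\gamma_{j'}\le\gamma_i+\gamma_j$, and
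$W_{kl}b_l\neq0$ forces $\omega_k\le\omega_l=0$.

The path selects a type and a staircase form. Scaling the blocks of a central
path by powers of its parameter is a known device. It is used under strict
complementarity in \cite{Halicka}, and for a class of problems with exponents
$0,\frac12,1$ in \cite{CFM}. Here the doubling inequality of
Lemma~\ref{lem:compare} makes it work in general.

\begin{theorem}\label{thm:stair}
There is a type $(\gamma,\omega)$ such that, after $\dd$ is replaced by
$W\cdot\dd\cdot U$ for suitable orthogonal $W$ and $U$, the following hold as
$\alpha\searrow0$.
\begin{enumerate}
\item $D(\alpha)^{-1}X(\alpha)D(\alpha)^{-1}$ converges to a matrix $H\succ0$.
\item $X(\alpha)\to EHE\in\relint(\F)$, and $\face(\F)=\Sc^r_+\oplus0$.
\item $\Pi\dd=0$, and $S_1^0,\dots,S_m^0$ are linearly independent.
\item $H^{-1}-\nu E=\sum_k\bar y_kS_k^0$ for some $\bar y\in\R^m$, and
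$\ip{S_k^0}H=b_k$ whenever $\omega_k<2$.
\end{enumerate}
\end{theorem}

\begin{proof}
An orthogonal change of the data replaces $X(\alpha)$ by $U^TX(\alpha)U$. By the
optimality conditions, $X(\cdot)$ is semialgebraic. For each $u\neq0$,
Lemmas~\ref{lem:puiseux} and~\ref{lem:compare} therefore give $v(u)\in[0,1]$ such
that $\alpha^{-v(u)}u^TX(\alpha)u$ has a positive limit. Since
$(u^TX(\alpha)u)^{1/2}$ is a norm in $u$, the function $v$ satisfies the
hypothesis of Lemma~\ref{lem:basis}. Take the resulting basis as the columns of
$U$. In the new coordinates, put $\gamma_i=v(e_i)$, so that
$v(u)=\min\{\gamma_i:u_i\neq0\}$.

The positive definite matrix $H(\alpha):=D(\alpha)^{-1}X(\alpha)D(\alpha)^{-1}$
has bounded diagonal, hence bounded entries. By Lemma~\ref{lem:puiseux} it has
a limit $H\succeq0$. Since $D(2\alpha)=D(2)D(\alpha)$, the relation
$X(2\alpha)\lesssim X(\alpha)$ gives, in the limit,
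\[
D(2)HD(2)\lesssim H.
\]
Thus $\nul(H)$ is invariant under the symmetric matrix $D(2)$. If it were
nonzero, it would contain an eigenvector $u$ of $D(2)$. Such a vector is
supported on one block, say with exponent $g$. Then
$u^TX(\alpha)u=\alpha^gu^TH(\alpha)u=o(\alpha^g)$, contradicting $v(u)=g$. This
proves item 1.

Since $D(\alpha)\to E$, the path converges to $EHE$, which lies in $\F$ and has
rank $r$. Each $Y\in\F$ lies in $\F_\rho(\alpha)$ for all $\alpha$, with
$\rho=1+\trace Y$. By Lemma~\ref{lem:compare}, $Y$ is at most a multiple of $EHE$.
This proves item 2.

For $y\neq0$, let $w(y)=\min\{\gamma_i+\gamma_j:\A^*(y)_{ij}\neq0\}$. This is
defined because $\A^*$ is injective. Apply Lemma~\ref{lem:basis} to $w$ and take
the resulting basis as the rows of $W$. In the new coordinates, put
$\omega_k=w(e_k)$. Then $(S_k)_{ij}=0$ when $\gamma_i+\gamma_j<\omega_k$, and
$b_k=\ip{S_k}{EHE}=0$ when $\omega_k>0$. Leading parts with different
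$\omega_k$ have disjoint supports. A linear dependence among those with
$\omega_k=g$ would give a vector $y\ne0$, supported on that block, with $w(y)>g$.
This contradicts the choice of basis and proves item 3.

Item 3 implies that
\begin{equation}\label{eq:lead}
S_k(\alpha):=\alpha^{-\omega_k/2}D(\alpha)S_kD(\alpha)\to S_k^0 .
\end{equation}
By Lemma~\ref{lem:opt}, $H(\alpha)^{-1}-\nu D(\alpha)^2$ is a linear combination
of the $S_k(\alpha)$. Their Gram matrices have a nonsingular limit, so the
coefficients converge, to $\bar y$ say. Finally,
\[
\ip{S_k(\alpha)}{H(\alpha)}=\alpha^{-\omega_k/2}(b_k+\alpha\trace S_k).
\]
This tends to $b_k$ if $\omega_k=0$, and to $0=b_k$ if $0<\omega_k<2$.
\end{proof}

Item 2 contains the primal convergence theorem of \cite{SWW17}. For the rest of
this section, $\dd$ is written in the coordinates of Theorem~\ref{thm:stair}.

The \emph{reduced system} of data $\dd'=(S_1',\dots,S_m',b')$ is the system
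$\B'(R)=\beta'$ in the unknown $R\in\Sc^r$ given by
\[
\ip{S_k'}{R\oplus0}=b_k',\qquad k=1,\dots,p.
\]
Near $\dd$, the staircase pattern alone forces the minimal face. The proof
exhibits a facial reduction sequence of the kind used in \cite{LiuPataki}.

\begin{lemma}\label{lem:open}
For all $\dd'$ in some neighborhood of $\dd$ that satisfy $\Pi\dd'=0$,
\[
\F(\dd')=\{R\oplus0:\ R\in\Sc^r_+,\ \B'(R)=\beta'\}.
\]
Moreover, $\B'$ is surjective, $(\B')^\dagger$ is uniformly bounded, and the
reduced system has a positive definite solution. In particular,
$\face(\F(\dd'))=\Sc^r_+\oplus0$ and $\dim\F(\dd')=\binom{r+1}2-p$.
\end{lemma}

\begin{proof}
For $\dd'=\dd$, surjectivity and the existence of a positive definite solution
follow from items 3 and 2 of Theorem~\ref{thm:stair}. Both properties persist
nearby, with $(\B')^\dagger$ bounded.

For each positive value $g$ among the $\gamma_i$, let
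$Z_g=\sum_{k:\,\omega_k=2g}\bar y_kS_k'$. Every $Y\in\F(\dd')$ satisfies
$\ip{Z_g}Y=0$. The principal submatrix of $Z_g$ on $\{i:\gamma_i\le g\}$ vanishes
outside its last diagonal block. For $\dd'=\dd$, item 4 shows that this block
equals the corresponding block of $H^{-1}$. It is therefore positive definite
for $\dd'$ near $\dd$. Consequently, if the rows of $Y$ with $\gamma_i>g$ vanish,
so do those with $\gamma_i=g$. Descending induction on $g$ gives
$Y\in\Sc^r_+\oplus0$. On that face, the constraints with $k>p$ read $0=0$.
\end{proof}

\subsection{Rigidity}

By \eqref{eq:upper}, block upper triangular transformations preserve the
staircase form. We now show that every lower triangular direction destroys it,
already to first order. Define
\[
\NN:=\{z=(J,K)\in\R^{m\times m}\times\R^{n\times n}:\
J_{kl}=0\text{ unless }\omega_k>\omega_l,\ \
K_{ij}=0\text{ unless }\gamma_i>\gamma_j\},
\]
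with $\|z\|^2=\|J\|^2+\|K\|^2$. For data $\dd'$, the \emph{deflated system} is
\begin{equation}\label{eq:G}
G_{\dd'}(z):=\Pi\big((I+J)\cdot\dd'\cdot(I+K)\big)=0,\qquad z\in\NN.
\end{equation}
It consists of at most $m(n^2+1)$ equations of degree at most three, in fewer
than $(m^2+n^2)/2$ unknowns.

\begin{theorem}[rigidity]\label{thm:rigid}
The derivative $G_\dd'(0)$ is injective. That is, for some $\sigma>0$,
\begin{equation}\label{eq:sigma}
\|G_\dd'(0)z\|\ge\sigma\|z\|\qquad\text{for all }z\in\NN.
\end{equation}
\end{theorem}

\begin{proof}
We have $G_\dd'(0)z=\Pi(\Delta_1,\dots,\Delta_m,Jb)$, where
\begin{equation}\label{eq:Delta}
\Delta_k=K^TS_k+S_kK+\sum_lJ_{kl}S_l.
\end{equation}
Suppose that $G_\dd'(0)z=0$ with $z\neq0$. Assign the degree
$\omega_k-\omega_l$ to $J_{kl}$ and the degree $\gamma_i-\gamma_j$ to $K_{ij}$.
Let $s>0$ be the largest degree of a nonzero entry of $z$. Obtain
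$(\hat J,\hat K)\neq0$ from $z$ by keeping only the entries of degree $s$. We
claim that
\begin{equation}\label{eq:top}
\hat K^TS_k^0+S_k^0\hat K+\sum_l\hat J_{kl}S_l^0=0\quad\text{for all }k,
\qquad\text{and}\qquad\hat Jb=0.
\end{equation}

The matrix on the left is supported on the positions with
$\gamma_i+\gamma_j=\omega_k-s$. Fix such a position. A nonzero term
$(S_k)_{ih}K_{hj}$ of $(\Delta_k)_{ij}$ has $\gamma_i+\gamma_h\ge\omega_k$ and
$\gamma_h-\gamma_j\le s$, and by the choice of position both are equalities. The
same applies to the terms of $K^TS_k$. A nonzero term $J_{kl}(S_l)_{ij}$ has
$\gamma_i+\gamma_j\ge\omega_l\ge\omega_k-s$, and again equality holds throughout.
So the $(i,j)$ entry of the matrix in \eqref{eq:top} equals $(\Delta_k)_{ij}$.
This is zero because $\Pi$ retains that position. Next, $b_l=0$ unless
$\omega_l=0$. Hence $(\hat Jb)_k=(Jb)_k=0$ if $\omega_k=s$, and $(\hat Jb)_k=0$
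trivially otherwise. This proves \eqref{eq:top}.

Put $Y=\hat KH+H\hat K^T$. The columns of $\hat J$ with $\omega_l=2$ vanish, so
\eqref{eq:top} and item 4 of Theorem~\ref{thm:stair} give
\[
\ip{S_k^0}Y=\ip{\hat K^TS_k^0+S_k^0\hat K}H
=-\sum_l\hat J_{kl}\ip{S_l^0}H=-(\hat Jb)_k=0\qquad\text{for all }k.
\]
The rows of $\hat K$ with $\gamma_i=0$ vanish, so $E\hat K=0$. Using item 4 and
\eqref{eq:top} once more,
\[
H^{-1}YH^{-1}=H^{-1}\hat K+\hat K^TH^{-1}
=\sum_k\bar y_k\big(S_k^0\hat K+\hat K^TS_k^0\big)\in\spanl\{S_1^0,\dots,S_m^0\}.
\]
The last two displays imply $\|H^{-1/2}YH^{-1/2}\|^2=\ip{H^{-1}YH^{-1}}Y=0$.
Thus $Y=0$, which says that $N=H^{-1/2}\hat KH^{1/2}$ is skew-symmetric. It is
also nilpotent, since $\hat K$ is strictly lower triangular. Therefore
$\|N\|^2=-\trace(N^2)=0$ and $\hat K=0$. Now \eqref{eq:top} and the independence
of the $S_l^0$ give $\hat J=0$, a contradiction.
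\end{proof}

\begin{remark}
By Theorem~\ref{thm:rigid}, the map
$(z,\dd')\mapsto(I+J)^{-1}\cdot\dd'\cdot(I+K)^{-1}$ on $\NN\times\nul(\Pi)$ is an
immersion at $(0,\dd)$. Locally its image is an analytic manifold through $\dd$.
By Lemma~\ref{lem:open}, the minimal face along this manifold is given by the
first $r$ columns of $I+K$, so it depends analytically on the data. This is the
analogue for spectrahedra of Kahan's pejorative manifold \cite{Kahan}.
\end{remark}

\section{The Deflated Gauss-Newton Method}\label{sec:GN}

To use \eqref{eq:G} we need the patterns $\Pi$ and $\NN$, and coordinates close
to those of Theorem~\ref{thm:stair}. All of them come from two spectral
decompositions. Define $\theta\in(0,1/4]$ by
\begin{equation}\label{eq:theta}
4\theta:=\text{the least positive difference between two of }\
0,1,\gamma_1,\dots,\gamma_n,\omega_1,\dots,\omega_m.
\end{equation}

\subsection{Reading the Pattern from One Point}

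\begin{lemma}\label{lem:graded}
Let $g$ be $\gamma$ or $\omega$, and let $Y\asymp\Diag(\alpha^{g_i})$ have the
spectral decomposition $Y=Q\Diag(\lambda)Q^T$. Then, for small $\alpha$,
\[
\lambda_i\asymp\alpha^{g_i},\qquad Q_{ij}=O(\alpha^{|g_i-g_j|/2}),\qquad
Q=\bar Q+O(\alpha^{2\theta}),
\]
where $\bar Q$ is a block diagonal orthogonal matrix depending on $Q$.
\end{lemma}

\begin{proof}
The first claim follows from the monotonicity of eigenvalues. The second follows
from $Q_{ij}^2\lambda_j\le Y_{ii}\lesssim\alpha^{g_i}$ and
$Q_{ij}^2/\lambda_j\le(Y^{-1})_{ii}\lesssim\alpha^{-g_i}$. Hence $Q$ is within
$O(\alpha^{2\theta})$ of its block diagonal part, whose singular values are then
$1+O(\alpha^{2\theta})$. Let $\bar Q$ be the orthogonal polar factor of that part.
\end{proof}

Let $Y$ be nearly optimal for $\PP(\td,\alpha)$, and form the Schur complement
matrix of interior point methods, $M_{kl}=\trace(\tilde S_kY\tilde S_lY)$. Take
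any spectral decompositions
\begin{equation}\label{eq:spec}
Y=Q\Diag(\lambda)Q^T,\qquad M=P\Diag(\mu)P^T.
\end{equation}
We use $x\ll x'$ as an abbreviation for the explicit test
$x\log(1/\alpha)\le x'$.

\begin{prop}\label{prop:read}
Let $\dd$ be in the coordinates of Theorem~\ref{thm:stair}. There is $c>0$ such
that, for small $\alpha$ and $\|\td-\dd\|\le c\alpha$,
\begin{equation}\label{eq:read}
\begin{gathered}
\gamma_i>0\iff\lambda_i\ll1,\qquad\qquad
\gamma_i>\gamma_j\iff\lambda_i\ll\lambda_j,\\
\omega_k>0\iff\mu_k\ll1,\qquad\qquad
\omega_k>\omega_l\iff\mu_k\ll\mu_l,\\
\omega_k>\gamma_i+\gamma_j\iff\mu_k\ll\lambda_i\lambda_j .
\end{gathered}
\end{equation}
Moreover, $P=\bar P+O(\alpha^{2\theta})$ and $Q=\bar Q+O(\alpha^{2\theta})$ for
block diagonal orthogonal matrices $\bar P$ and $\bar Q$.
\end{prop}

\begin{proof}
Write $D=D(\alpha)$ and $\Omega=\Omega(\alpha)$, and let $c\le c_0$.
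Lemma~\ref{lem:compare} and Theorem~\ref{thm:stair} give $Y\asymp D^2$. Thus
$Y^{1/2}D^{-1}$ and its inverse are bounded, and
\[
(y^TMy)^{1/2}=\|Y^{1/2}\tilde\A^*(y)Y^{1/2}\|\asymp\|D\tilde\A^*(y)D\|
\qquad\text{for all }y\neq0.
\]
By \eqref{eq:lead} and the independence of the leading parts,
\[
\|D\A^*(y)D\|=\Big\|\sum_k(\Omega y)_kS_k(\alpha)\Big\|\asymp\|\Omega y\|.
\]
Since $D\preceq I$ and $\omega_k\le2$, we also have
$\|D(\tilde\A-\A)^*(y)D\|\le c\alpha\|y\|\le c\|\Omega y\|$. For small enough $c$
it follows that $M\asymp\Omega^2$.

Lemma~\ref{lem:graded} now gives the claims about $P$ and $Q$, together with
$\lambda_i\asymp\alpha^{\gamma_i}$ and $\mu_k\asymp\alpha^{\omega_k}$. If
$x\asymp\alpha^g$ and $x'\asymp\alpha^{g'}$, then $x\log(1/\alpha)/x'$ tends to
$0$ when $g>g'$ and to $\infty$ otherwise. This proves \eqref{eq:read}.
\end{proof}

The left sides of \eqref{eq:read} determine $r$, $p$, $\Pi$ and $\NN$. The
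exponents themselves are never needed.

\begin{algo}\label{algo:main}
The input is $\td$, $\nu$ and $\alpha$.
\begin{enumerate}
\item Find a nearly optimal $Y$ for $\PP(\td,\alpha)$.
\item Compute \eqref{eq:spec}, and determine $r,p,\Pi,\NN$ from the tests in
\eqref{eq:read}.
\item Put $\dd_0=P^T\cdot\td\cdot Q$ and $z_0=0$, and iterate
\[
z_{t+1}=z_t-G_{\dd_0}'(z_t)^\dagger\,G_{\dd_0}(z_t).
\]
\item For $z_t=(J_t,K_t)$, put $W_t=(I+J_t)P^T$, $U_t=Q(I+K_t)$ and
$\dd_t=W_t\cdot\td\cdot U_t$. Let $V_t$ consist of the first $r$ columns of $U_t$.
Let $R_t$ be the solution of the reduced system of $\dd_t$ that is nearest to
$\Lambda:=\Diag(\lambda_1,\dots,\lambda_r)$. Return $r$, $p$, $V_t$ and
$X_t=V_tR_tV_t^T$.
\end{enumerate}
\end{algo}

\subsection{Convergence to the Relative Interior and Stability}

We can now prove the main theorem. In its statement, the data are in arbitrary
coordinates.

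\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:main} hold, and let $\sigma$ and $\theta$ be as in
\eqref{eq:sigma} and \eqref{eq:theta}. There are $\alpha_0,c,\kappa>0$ such that,
whenever
\[
0<\alpha\le\alpha_0\qquad\text{and}\qquad\|\td-\dd\|\le\delta\le c\alpha,
\]
Algorithm~\ref{algo:main} is well defined and the following hold for all $t\ge0$,
with
\[
\varepsilon_t:=\frac{8\delta}{\sigma}+\alpha^{\theta2^t}.
\]
\begin{enumerate}
\item \emph{(Rank and dimension.)} The computed $r$ is the maximum rank in $\F$,
and $\dim\F=\binom{r+1}2-p$.
\item \emph{(Forward error.)} There are $V_*$ and $X_*$, independent of $t$, with
$\face(\F)=V_*\Sc^r_+V_*^T$, $X_*\in\relint(\F)$, and
\[
\|V_t-V_*\|\le\varepsilon_t,\qquad\|X_t-X_*\|\le\kappa\varepsilon_t.
\]
The singular values of $V_*$ lie in $[1/2,2]$, and the nonzero eigenvalues of
$X_*$ lie in $[1/\kappa,\kappa]$.
\item \emph{(Backward error.)} There are data $\dd'$ with
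$\|\dd'-\td\|\le\kappa\varepsilon_t$ such that
\[
\face(\F(\dd'))=V_t\Sc^r_+V_t^T,\qquad X_t\in\relint(\F(\dd')),\qquad
\dim\F(\dd')=\dim\F.
\]
\end{enumerate}
The same constants serve for all data $W\cdot\dd\cdot U$ with $W,U$ orthogonal.
\end{theorem}

\begin{proof}
If one orthogonal pair $(W,U)$ is applied to both $\dd$ and $\td$, then $Y,P,Q$
become $U^TYU$, $WP$, $U^TQ$, and $\dd_0$ is unchanged. This proves the last
sentence and lets us work in the coordinates of Theorem~\ref{thm:stair}. Take $c$
from Proposition~\ref{prop:read}. We decrease $\alpha_0$ finitely many times
below. By that proposition, the algorithm finds the correct $r,p,\Pi,\NN$. Item 1
then follows from Lemma~\ref{lem:open}.

\emph{Step 1: the Jacobian is uniformly injective.}
Let $\bar\dd=\bar P^T\cdot\dd\cdot\bar Q$. The action of the block diagonal
orthogonal pair $(\bar P^T,\bar Q)$ is an isometry that commutes with $\Pi$ and
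acts orthogonally on reduced systems. Also,
\[
G_{\bar\dd}(J,K)=\bar P^T\cdot G_\dd(\bar PJ\bar P^T,\bar QK\bar Q^T)\cdot\bar Q.
\]
Hence Lemma~\ref{lem:open} and \eqref{eq:sigma} hold at $\bar\dd$ with the same
constants as at $\dd$. We have $\dd_0=\bar\dd+O(\alpha^{2\theta})$, and $G$ is
polynomial in $z$ and the data. So there are constants $\rho>0$ and $L\ge\sigma$
such that, for small $\alpha$ and on the ball $\|z\|\le\rho$, the derivative
$G_{\dd_0}'(z)$ is $L$-Lipschitz in $z$ and is injective with least singular value
at least $\sigma/2$.

\emph{Step 2: the exact face nearly solves the deflated system.}
The matrices $Q^T\bar Q$ and $P^T\bar P$ are $I+O(\alpha^{2\theta})$. They
therefore have block LU factorizations
\[
Q^T\bar Q=(I+K_*)T_1,\qquad P^T\bar P=(I+J_*)^{-1}T_2,
\]
where $T_1,T_2$ are invertible and block upper triangular, and
$z_*=(J_*,K_*)\in\NN$ has norm $O(\alpha^{2\theta})$. Then
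\[
U_*:=Q(I+K_*)=\bar QT_1^{-1},\qquad W_*:=(I+J_*)P^T=T_2\bar P^T
\]
are block upper triangular, with singular values $1+O(\alpha^{2\theta})$. By
\eqref{eq:upper}, the data $\dd_*:=W_*\cdot\dd\cdot U_*$ satisfy $\Pi\dd_*=0$.
Thus, for small $\alpha$,
\begin{equation}\label{eq:res}
\|G_{\dd_0}(z_*)\|=\big\|\Pi\big(W_*\cdot(\td-\dd)\cdot U_*\big)\big\|\le2\delta.
\end{equation}

\emph{Step 3: the iteration converges.}
Write $G=G_{\dd_0}$ and $\xi_t=\|z_t-z_*\|$, and put $a=L/\sigma\ge1$ and
$\eta=4\delta/\sigma$. Since $\xi_0=O(\alpha^{2\theta})$ and $\eta=O(\alpha)$, we
may assume that
\[
2a\xi_0\le\alpha^\theta\le1,\qquad 8a\eta\le1,\qquad 2\eta+2\xi_0\le\rho.
\]
If $\|z_t\|\le\rho$, then $G'(z_t)^\dagger G'(z_t)$ is the identity, so
\[
z_{t+1}-z_*=G'(z_t)^\dagger\big[G(z_*)-G(z_t)-G'(z_t)(z_*-z_t)\big]
-G'(z_t)^\dagger G(z_*).
\]
By Step 1 and \eqref{eq:res}, this gives $\xi_{t+1}\le a\xi_t^2+\eta$. Let
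$u_t=(2a\xi_0)^{2^t}/(2a)$, and note that $u_t\le\min\{\xi_0,\alpha^{\theta2^t}\}$.
We claim that $\xi_t\le2\eta+u_t$. This holds for $t=0$. If it holds for $t$, then
$\|z_t\|\le2\eta+2\xi_0\le\rho$, and
\[
\xi_{t+1}\le8a\eta^2+2au_t^2+\eta\le2\eta+u_{t+1}.
\]
We conclude that $\|z_t-z_*\|\le\varepsilon_t$ and $\|z_t\|=O(\alpha^{2\theta})$,
uniformly in $t$.

\emph{Step 4: the output.}
Let $V_*$ consist of the first $r$ columns of $U_*$. As $U_*$ is block upper
triangular, these columns span $\R^r\oplus0$, so $\face(\F)=V_*\Sc^r_+V_*^T$.
Moreover, $\|V_t-V_*\|\le\|K_t-K_*\|\le\varepsilon_t$.

By Step 3, $\dd_t=\dd_*+O(\varepsilon_t)$, and hence
$\Pi\dd_t=O(\varepsilon_t)$. Put $\dd_t^\circ=\dd_t-\Pi\dd_t$. These data are in
staircase form and have the same reduced system as $\dd_t$. Both $\dd_t^\circ$ and
$\dd_*$ are within $O(\alpha^{2\theta})$ of $\bar\dd$ and of $\dd_0$, so
Lemma~\ref{lem:open} applies to them.

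The matrix $\Diag(\lambda)=Q^TYQ$ satisfies the equations of $\dd_0$ up to
$O(\alpha)$, and $\lambda_i=O(\alpha^{4\theta})$ for $i>r$. Thus $\Lambda\asymp I_r$
satisfies the reduced systems of $\dd_t$ and $\dd_*$ up to $O(\alpha^{2\theta})$.
The solution of a reduced system $\B(R)=\beta$ nearest to $\Lambda$ is
\[
\Lambda-\B^*(\B\B^*)^{-1}\big(\B(\Lambda)-\beta\big).
\]
Call it $R_*$ in the case of $\dd_*$. Since $(\B\B^*)^{-1}$ is bounded for both
systems, we get $R_t-R_*=O(\varepsilon_t)$, and both matrices equal
$\Lambda+O(\alpha^{2\theta})$. In particular $R_t\asymp R_*\asymp I_r$. By
Lemma~\ref{lem:open} and \eqref{eq:action}, $X_*:=V_*R_*V_*^T$ is an element of
$\F$ of rank $r$. Item 2 follows.

Finally, let $\dd'=W_t^{-1}\cdot\dd_t^\circ\cdot U_t^{-1}$. Then
$\td-\dd'=W_t^{-1}\cdot(\Pi\dd_t)\cdot U_t^{-1}=O(\varepsilon_t)$ and
$\F(\dd')=U_t\F(\dd_t^\circ)U_t^T$. Item 3 follows from Lemma~\ref{lem:open} and
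$R_t\succ0$.
\end{proof}

For $\delta=0$ and any fixed $\alpha\le\alpha_0$, the theorem gives R-quadratic
convergence to the exact face and to a point of $\relint(\F)$. For $\delta>0$, the
parameters can be chosen without knowing any of the constants.

\begin{corollary}\label{cor:free}
Let $\A$ be surjective, $\F\neq\emptyset$ and $\|\td-\dd\|=O(\delta)$. Run
Algorithm~\ref{algo:main} with
\[
\nu=1,\qquad\alpha=\sqrt\delta,\qquad t=\lceil\log_2\log(1/\delta)\rceil.
\]
For all sufficiently small $\delta>0$, the maximum rank and $\dim\F$ are found
exactly, and the errors in items 2 and 3 of Theorem~\ref{thm:main} are $O(\delta)$.
\end{corollary}

\begin{proof}
For small $\delta$ we have $\alpha\le\alpha_0$, $\|\td-\dd\|\le c\alpha$ and
$\theta2^t\ge2$. The last inequality gives $\alpha^{\theta2^t}\le\delta$.
\end{proof}

\begin{remark}[cost]
Steps 2--4 of the algorithm consist of two spectral decompositions and $t+1$
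linear least squares problems of polynomial size. For Step 1 and small $\alpha$,
Lemma~\ref{lem:compare} shows that the feasible matrices with
$\alpha^2I\preceq X\preceq\alpha^{-1}I$ include a relative ball of radius $\alpha^2$
about the maximizer. On this set $f$ varies by at most $4n/\alpha$. The ellipsoid
method \cite[Lecture 5]{BN} therefore finds a nearly optimal point in a number of
iterations polynomial in $n$ and $\log(1/\alpha)$. Thus, in the range of $\delta$
where Corollary~\ref{cor:free} applies, the work is bounded by a polynomial in $n$
and $\log(1/\delta)$ that does not involve $\sd(\F)$. Here we count real
arithmetic operations, logarithms and spectral decompositions.
\end{remark}

\subsection{Convergence to the Analytic Center}

The reduced system is strictly feasible and is known to full accuracy, so we can
also center it. No condition like that of \cite[Theorem 3.15]{SWW17} is needed.

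\begin{corollary}\label{cor:center}
In the setting of Theorem~\ref{thm:main}, let $\F$ be bounded, with analytic
center $\hat X$. Let $\hat R_t$ maximize $\log\det R$ over the positive definite
solutions of the reduced system of $\dd_t$. Then, for small $\alpha$,
$\hat R_t$ exists and $\|V_t\hat R_tV_t^T-\hat X\|=O(\varepsilon_t)$.
\end{corollary}

\begin{proof}
The maximizer for a reduced system is characterized by $R\succ0$,
$R^{-1}=\B^*(y)$ and $\B(R)=\beta$. For the reduced system of $\dd$ it exists
because $\F$ is bounded. The Jacobian of these equations in $(R,y)$ is nonsingular
there, since $\B$ is surjective and the Hessian of $\log\det$ is negative definite.
By the implicit function theorem, the maximizer exists and is Lipschitz in the
data near $\dd$. By orthogonal invariance, the same holds near $\bar\dd$ with the
same constants. If $\hat R_*$ is the maximizer for $\dd_*$, then
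$\hat X=V_*\hat R_*V_*^T$. The claim follows from $\dd_t=\dd_*+O(\varepsilon_t)$
and $\|V_t-V_*\|\le\varepsilon_t$.
\end{proof}

\section{Sharpness and an Instance of Maximal Singularity Degree}\label{sec:sharp}

The order $\delta$ cannot be improved, even if the instance is known up to a
rotation.

\begin{prop}\label{prop:lower}
Let $\dd$ satisfy Assumption~\ref{as:main}, with $0<r<n$, and let
$0<\delta\le\|\dd\|$. Consider any rule that maps data to an $r$-dimensional
subspace of $\R^n$. There are an orthogonal $U$ and an input within $\delta$ of
$I\cdot\dd\cdot U$ for which the output makes a largest principal angle of at
least $\delta/(4\|\dd\|)$ with the range of the minimal face of
$\F(I\cdot\dd\cdot U)$.
\end{prop}

\begin{proof}
Let $\VV$ be the range of the minimal face of $\F(\dd)$. Let $U_1$ be the rotation
by $s=\delta/(2\|\dd\|)$ in a plane spanned by unit vectors of $\VV$ and
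$\VV^\perp$. Then $\|I\cdot\dd\cdot U_1-\dd\|\le2s\|\dd\|=\delta$, so $\dd$ is an
admissible input for both $U=I$ and $U=U_1$. The correct outputs are $\VV$ and
$U_1^T\VV$, whose largest principal angle is $s$. This angle is a metric, so the
rule errs by at least $s/2$ in one of the two cases.
\end{proof}

The threshold on $\delta$ must depend on the instance. Indeed, the data
$(\A,b+\epsilon\A(I))$ are strictly feasible for every $\epsilon>0$. If $r<n$, no
rule can return the correct maximum rank for all instances near $\dd$ at one
fixed error level. For the same reason, Theorem~\ref{thm:main} is consistent with
the sharpness of Sturm's bound: the algorithm recovers $\F(\dd)$, which may be far
from $\F(\td)$.

The constant $8/\sigma$, on the other hand, need not grow with the singularity
degree. We show this for the standard worst case example \cite{Sturm,Tuncel}.

\begin{example}\label{ex:chain}
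Let $m=n\ge3$, with the constraints
\[
X_{11}=1,\qquad X_{kk}-X_{1,k+1}=0\quad(2\le k\le n-1),\qquad X_{nn}=0,
\]
in this order. Then $\F=\{e_1e_1^T\}$ and $\sd(\F)=n-1$. We claim that the type is
\[
\gamma_1=0,\qquad\gamma_k=2^{k-n}\quad(k\ge2),\qquad\omega=2\gamma.
\]
On the path, $X_{11}=1+\alpha$, $X_{nn}=\alpha$, and
$X_{kk}\le\alpha+(X_{11}X_{k+1,k+1})^{1/2}$ for $2\le k\le n-1$. Hence
$X_{kk}=O(\alpha^{\gamma_k})$ and $X(\alpha)\lesssim D(\alpha)^2$. For the reverse
inequality, let $Y$ be the symmetric matrix with $Y_{11}=1$,
$Y_{kk}=\alpha^{\gamma_k}/n$ for $k\ge2$, $Y_{1,k+1}=Y_{kk}$ for $2\le k\le n-1$,
and zeros elsewhere. Then $Y\in\F_2(\alpha)$. The matrix
$D(\alpha)^{-1}YD(\alpha)^{-1}$ is constant, and it is positive definite because
the Schur complement of its trailing diagonal block is $1-(n-2)/n$.
Lemma~\ref{lem:compare} gives $X(\alpha)\asymp D(\alpha)^2$. Since $S_k=S_k^0$ for
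all $k$, the claim follows, and the given coordinates are those of
Theorem~\ref{thm:stair}.

The path itself is inaccurate. We have $X_{22}\asymp\alpha^{2^{2-n}}$, so its
distance from $\F$ is at least of this order. Truncating its spectral
decomposition does not help. Let $q$ be the leading unit eigenvector of
$X(\alpha)$, with $q_1>0$. Lemma~\ref{lem:graded} and $\gamma_3=2\gamma_2$ give
$\lambda_1q_3=X_{13}q_1+o(\alpha^{\gamma_2})$, and $X_{13}=X_{22}-\alpha$. Hence
$q_3\asymp\alpha^{2^{2-n}}$.

Now consider the deflated system. Here $J$ and $K$ are arbitrary strictly lower
triangular matrices. By \eqref{eq:Delta}, the entries of $G_\dd'(0)z$ include, for
each $k\ge2$,
\begin{gather*}
(Jb)_k=J_{k1},\qquad(\Delta_k)_{jj}=J_{kj},\qquad(\Delta_k)_{kj}=K_{kj}
\qquad(2\le j<k),\\
v_k:=(\Delta_k)_{k1}=K_{k1}-\tfrac12K_{k+1,k}-\tfrac12J_{k,k-1}.
\end{gather*}
In $v_k$, the second term is absent for $k=n$ and the third is absent for $k=2$.
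Let $u$ be the vector of all unknowns other than the $K_{k1}$. The first column of
$K$ has norm at most $\|v\|+\|u\|/\sqrt2$, so
\[
\|z\|^2\le2\|u\|^2+2\|v\|^2\le2\|G_\dd'(0)z\|^2.
\]
We may therefore take $\sigma=1/\sqrt2$ for every $n$. For this instance and all
its rotations, Theorem~\ref{thm:main} gives
\[
\|V_t-V_*\|\le12\,\delta+\alpha^{\theta2^t}.
\]
The singularity degree still affects the threshold $\alpha_0$, because our
estimates take effect only when $\alpha^{2^{2-n}}$ is small.
\end{example}

\section{An Application to General Semidefinite Programs}\label{sec:sdp}

H\"older errors compound when one reduction is followed by another, whereas errors
of order $\delta$ remain of order $\delta$. We use this to treat
\[
p^\star:=\inf\{\ip CX:\A(X)=b,\ X\succeq0\}
\]
with no assumptions on the data. In particular, there may be a duality gap, and
$p^\star$ may be discontinuous at $(\A,b,C)$. We follow the double facial reduction
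scheme of Louren\c{c}o, Muramatsu and Tsuchiya \cite{LMT}, who assume exact data
and an exact oracle for strictly feasible SDPs. Recall that an infeasible system
is \emph{strongly infeasible} if $\A^*(y)\succeq0$ and $b^Ty<0$ for some $y$, and
\emph{weakly infeasible} otherwise.

\begin{theorem}\label{thm:sdp}
There is a procedure that takes $\delta$ and data within $\delta$ of $(\A,b,C)$,
and does the following for every fixed $(\A,b,C)$ and all sufficiently small
$\delta>0$.
\begin{enumerate}
\item It decides whether the exact problem is feasible, weakly infeasible or
strongly infeasible.
\item If the problem is feasible, it decides whether $p^\star$ is finite, and if so
returns $p^\star$ with error $O(\delta)$.
\item It decides whether a finite $p^\star$ is attained, and if so returns a matrix
within $O(\delta)$ of an optimal solution of maximum rank.
\end{enumerate}
Apart from linear algebra, it uses at most four runs of
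Algorithm~\ref{algo:main} and solves one SDP, with strictly feasible primal and
dual, to accuracy $\delta$. If $\F\neq\emptyset$, then $\sd(\F)+1$ further runs give
$\sd(\F)$ exactly and every subspace in \eqref{eq:fr} with error $O(\delta)$.
\end{theorem}

\begin{proof}
Call an object determined by the exact data \emph{known} if it has been computed
with error $O(\delta)$. Subspaces are identified with their orthogonal projectors.
Sums and products of known matrices are known. We use two further operations.

First, let $B$ be a known linear map. Discard the singular values of its
approximation that are below $\sqrt\delta$. For small $\delta$, the result has the
same rank as $B$ and is within $O(\delta)$ of $B$. The Moore-Penrose inverse is
locally Lipschitz on matrices of fixed rank \cite{Wedin}. Hence the rank of $B$ is
found exactly, and $B^\dagger$, $\range(B)$ and $\nul(B)$ are known. So are sums,
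intersections and orthogonal complements of known subspaces, and least norm
solutions of known consistent linear systems. We can also decide whether a known
vector lies in a known subspace.

Second, consider a known affine subspace that meets the positive semidefinite
cone. Describe its approximation by equations with orthonormal coefficient
matrices. These data are within $O(\delta)$ of such a description of the exact
subspace. Any two exact descriptions differ by an orthogonal row operation, which
does not affect the constants of Theorem~\ref{thm:main}. By
Corollary~\ref{cor:free}, one run makes the range of the minimal face known and
returns a matrix within $O(\delta)$ of a maximum rank element. (If there are no
equations, the answer is immediate.) In particular, if $\LL$ is known, one run
makes $\RR(\LL)$ known.

\emph{Feasibility.} In $\Sc^{n+1}$, let
\[
\LL_1=\{X\oplus\tau:\A(X)=\tau b\},\qquad
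\LL_2=\{\A^*(y)\oplus(-b^Ty):y\in\R^m\}.
\]
Then $\F\neq\emptyset$ if and only if $e_{n+1}\in\RR(\LL_1)$. In that case
$\RR(\LL_1)=\VV\oplus\R$, where $\VV$ is the range of the minimal face of $\F$. If
$\F=\emptyset$, the infeasibility is strong if and only if $e_{n+1}\in\RR(\LL_2)$.

\emph{The optimal value.} Suppose that $\F\neq\emptyset$. Let
$\mathcal M=\nul(\A)\cap\Sc(\VV)$, and let $X^\circ$ be the least norm solution of
$\A(X)=b$ in $\Sc(\VV)$. Both are known. Restricted to $\Sc(\VV)$, the problem is
strictly feasible, and its set of dual slacks is
\[
\mathcal G=\{Z\in\Sc(\VV):\ Z\succeq0,\ Z-C\in\mathcal M^\perp\}.
\]
By strong duality, $p^\star$ is finite if and only if $\mathcal G\neq\emptyset$, and
then
\[
p^\star=\ip C{X^\circ}-\min\{\ip{X^\circ}Z:Z\in\mathcal G\}.
\]
The feasibility test above, applied to $\mathcal G$, decides this with a second
run. It also gives the range $\WW\subseteq\VV$ of the minimal face of $\mathcal G$.
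Let $\mathcal K=\mathcal M^\perp\cap\Sc(\WW)$, and let $Z^\circ$ be the least norm
element of $(C+\mathcal M^\perp)\cap\Sc(\WW)$. The last minimum equals
\begin{equation}\label{eq:regular}
\min\{\ip{\pi_\WW(X^\circ)}Z:\ Z\in Z^\circ+\mathcal K,\ Z\succeq0\}.
\end{equation}
As an SDP in $\Sc(\WW)$, this is strictly feasible by the choice of $\WW$. Its dual
is strictly feasible too: for $X\in\relint(\F)$, the matrix $\pi_\WW(X)$ is positive
definite on $\WW$, and $\pi_\WW(X-X^\circ)\perp\mathcal K$.

The value of an SDP with independent constraints and strictly feasible primal and
dual is locally Lipschitz in the data; see \cite{Renegar}. Indeed, under small
perturbations both problems remain strictly feasible and their optimal sets remain
uniformly bounded. The value is then the saddle value, over fixed compact sets, of
a Lagrangian that is linear in the data. Write the computed version of
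\eqref{eq:regular} using an orthonormal basis of the computed $\WW$ and orthonormal
constraint matrices. It is within $O(\delta)$ of the exact problem written in
suitable orthonormal bases, and the Lipschitz constant does not depend on these
bases. Solving it to accuracy $\delta$ therefore makes $p^\star$ known.

\emph{Attainment.} The optimal set is $\{X\succeq0:\A(X)=b,\ \ip CX=p^\star\}$, and
its data are now known. A third run decides whether it is empty. If it is not, a
fourth run returns a matrix within $O(\delta)$ of one of its maximum rank elements.

\emph{Singularity degree.} If $\VV_i$ is known, so is the subspace to which $\RR$ is
applied in \eqref{eq:fr}. One run then makes $\VV_{i+1}$ known and gives its exact
dimension. The recursion stops after $\sd(\F)+1$ runs.
\end{proof}

\section{Conclusion}

The path of \cite{SWW17} need not be followed to its limit. One approximate point
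far enough along it reveals a staircase form of the constraints, and this form is
a regular solution of an explicit cubic system. As a result, complete facial
reduction converges quadratically with exact data, and has forward and backward
error $O(\delta)$ with data of sufficiently small error $\delta$, for every
singularity degree. The same accuracy carries over to the analytic center and to
the complete solution of an arbitrary SDP.

Two questions are left open. The first is whether, with exact data, the pattern
can be identified and certified at much larger values of $\alpha$ than our tests
require. The second concerns practice. Our analysis assumes exact arithmetic on
inexact data, and we have not tested the method numerically. A floating point
implementation would need to treat the small eigenvalues of $M$ with care.

\end{document}
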